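# Spline-based Multilevel Estimation with Small Groups: Oracle Rates and Sharp Group-size Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a multilevel model, the parameters of $J$ groups scatter around a smooth curve and are seen only through the data in each group. Hwang, Lee, Cho and Zhang obtained the oracle rate $J^{-2/5}$ for a smoothing spline when every group parameter is estimated with vanishing error. This paper extends their estimator and theorem to groups that are too small for this. The random effects are i.i.d. with an unknown distribution, mean zero and bounded variance.

For binary responses with equal covariates and a regular analytic inverse link $F$, a fixed group size yields the oracle rate for the curve, up to an additive constant, if and only if $F'$ is a rational function of $F$ and the size reaches an explicit threshold. For the logit link the threshold is two. In that model, with arbitrary group sizes $n_{(1)}\ge\dots\ge n_{(J)}\ge2$, the minimax $L_2$ rate for the whole curve is $J^{-2/5}+\min_K\{K^{-1/2}+1/\log n_{(K)}\}$. Analogous rates are obtained for the probit and complementary log-log links when all group sizes exceed a multiple of $\log J$.

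KEY WORDS: hurdle model, latent variable, logistic regression, minimax rate, random effect, smoothing spline.

## 1 Introduction

Data gathered from many sources often come in groups of very different sizes. A few clinics, regions or months contribute many records, while most contribute only a handful. A multilevel model gives each group its own parameter and ties the parameters together through a smooth trend.

Hwang, Lee, Cho and Zhang (hereafter HLCZ) estimate the trend by fitting a parametric model in each group and applying a weighted smoothing spline to the fitted values. Their Theorem 1 gives the rate $J^{-2/5}$, which is optimal even for an oracle who sees the $J$ group parameters (Stone, 1982). The random effects need only be i.i.d. with mean zero and finite variance. However, all first-stage variances must tend to zero, and the proof treats the first-stage estimates as centered at the true values.

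Small groups raise two difficulties. First, a parameter cannot be estimated accurately from a few binary outcomes. Second, the bias of such an estimate depends on the unknown distribution of the random effects, and smoothing does not remove it.

In this work, we smooth two statistics from each group, chosen so that the conditional mean of the second is the derivative of that of the first. The two splines determine the trend up to a constant, and a subset of the groups supplies that constant. The resulting bound contains the bound of HLCZ as a special case. For binary data with equal covariates, we characterize the links and fixed group sizes that permit the oracle rate up to a constant. For three standard links, we also find the minimax rate for the whole curve as a function of all the group sizes, subject to a lower bound on the smallest.

The closest earlier idea is that of Lewbel and Linton (2002), who recover a censored regression function by integrating a derivative relation between two conditional means. For logistic data, the relation we use underlies the attenuation formula of Neuhaus, Kalbfleisch and Hauck (1991). Butler and Louis (1997) study identification and consistency for binary data with an unknown mixing distribution. The special role of the logit link in panel data (Chamberlain, 2010) and functional differencing (Bonhomme, 2012) concern parameters that survive elimination of the group effect. Here the trend is constant within a group and would be eliminated with it.

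Other work refines the two stages separately. Eggermont and LaRiccia (2006) and Tuo and Zou (2024) give uniform error bounds when the responses are observed directly. Dhaene and Weidner (2023) and Beyhum et al. (2026) develop high-order bias corrections for panel models, and Lee and Kennedy (2026) obtain minimax rates for a smooth binomial mixing density. Our Theorem 4 implies that with logistic groups of size $n$, and only a variance bound on the random effects, the worst-case error for the whole curve is at least of order $1/\log n$, whatever correction is used. Nevertheless, $n=2$ gives the oracle rate up to an additive constant. To our knowledge, the thresholds and minimax rates below are new.

Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds, Section 4 applies them to logistic and hurdle models, and Section 5 concludes. Proofs are in the Appendix.

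## 2 Model and Methodology

### 2.1 Multilevel Model

For $j=1,\dots,J$, fix $z_j\in((j-1)/J,\,j/J]$ and let

$$
\beta_j=\mu(z_j)+\xi_j,\qquad y_{ij}\sim f(\cdot\,;x_i,\beta_j),\quad i=1,\dots,n_j. \tag{1}
$$

The responses are independent given $\beta_1,\dots,\beta_J$. The family $f$, the covariates $x_i$ and the sizes $n_j$ are known.

Write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L_2$ and supremum norms on $[0,1]$, and $\mathcal W^{(2,2)}$ for the Sobolev space of order two. Put

$$
\|g\|_\circ=\min_{c\in\mathbb R}\|g-c\|.
$$

This seminorm measures the error in the *shape* of $\mu$, that is, in its changes over time. We call the remaining additive constant the *level*.

### 2.2 Estimation

Fix nonrandom weights $d_j\in[d_0,1]$, where $d_0>0$. For $\boldsymbol w\in\mathbb R^J$, let

$$
S_\lambda\boldsymbol w=\arg\min_{g\in\mathcal W^{(2,2)}}\ \sum_{j=1}^J d_j\{w_j-g(z_j)\}^2+\lambda\int_0^1(g'')^2 .
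$$

The estimator of HLCZ is $S_\lambda\hat{\boldsymbol\beta}$, where $\hat\beta_j$ is a first-stage estimate with sampling variance $V_j$ and $d_j=\sigma^2/(\sigma^2+V_j)$.

Suppose that group $j$ provides statistics $T_j$ and $U_j$ such that, for a function $\phi$ and a known $\delta\in[0,1]$,

$$
E(T_j\mid\beta_j)=\phi(\beta_j),\qquad |E(U_j\mid\beta_j)-\phi'(\beta_j)|\le\delta . \tag{2}
$$

For example, in logistic regression with $x_1=x_2=x\ne0$, relation (2) holds with $\delta=0$ for

$$
T_j=\operatorname{sign}(x)\,\frac{y_{1j}+y_{2j}}2,\qquad U_j=|x|\,\frac{(y_{1j}-y_{2j})^2}{2}. \tag{3}
$$

Define $m(z)=E\phi(\mu(z)+\xi_1)$ and $v(z)=E\phi'(\mu(z)+\xi_1)$. Both depend on the unknown distribution of $\xi_1$, but the identity $m'=v\mu'$ does not. We therefore estimate the shape by

$$
\hat\nu(z)=\int_0^z\frac{\hat m'(t)}{\hat v(t)}\,dt,\qquad 
\hat m=S_\lambda\boldsymbol T,\qquad \hat v=\max(S_{\lambda_0}\boldsymbol U,\,a). \tag{4}
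$$

Here $\lambda_0=\max(J^{1/5},J\delta^2)$, and $a>0$ is specified in (B2) below.

For the level, let $\mathcal A$ be a set of $K\ge1$ groups that have first-stage estimates $\hat\beta_j$. The final estimator is

$$
\hat\mu(z)=\hat\nu(z)+\frac1K\sum_{j\in\mathcal A}\left\{\hat\beta_j-\hat\nu(z_j)-\frac{T_j-\hat m(z_j)}{\hat v(z_j)}\right\}. \tag{5}
$$

The last term cancels the leading local error of $\hat\nu$. As a result, the groups in $\mathcal A$ may lie anywhere, even in one short stretch of time.

## 3 Theoretical properties

We use three assumptions, with fixed positive constants $L,\sigma,a,A$. Put $R=L+2\sigma$.

**(B1)** The function $\mu\in\mathcal W^{(2,2)}$ satisfies $\|\mu\|_\infty\le L$ and $\|\mu''\|\le L$. The $\xi_j$ are i.i.d. with $E\xi_j=0$ and $E\xi_j^2\le\sigma^2$.

This is assumption (A2) of HLCZ with the constants made explicit.

**(B2)** Relation (2) holds, and the conditional variances of $T_j$ and $U_j$ given $\beta_j$ are at most $A$. The function $\phi\in C^3(\mathbb R)$ is nondecreasing, its first three derivatives are bounded by $A$, and $\phi'\ge2a$ on $[-R,R]$.

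**(B3)** The set $\mathcal A$ is nonrandom. For $j\in\mathcal A$, the statistic $\hat\beta_j$ is computed from group $j$ and satisfies $|E\hat\beta_j-\mu(z_j)|\le b$ and $\operatorname{Var}(\hat\beta_j)\le A$.

No variance is required to vanish, and no estimate of $\beta_j$ is needed outside $\mathcal A$. Below, $c,C,C_0$ are positive constants depending only on $d_0$ and the fixed quantities in the assumptions. In particular, they do not depend on $J,\lambda,\delta,K$ or $b$. Throughout, $J\ge C_0$.

**Theorem 1.** *Suppose that (B1)–(B2) hold and $C_0J^{-3}\le\lambda\le J$. Put $r_\lambda=(J^{3/4}\lambda^{1/4})^{-1/2}+(\lambda/J)^{1/2}$. Then*

$$
E\|\hat\nu-\mu\|_\circ\le C(r_\lambda+\delta).
$$

*If (B3) also holds, then*

$$
E\|\hat\mu-\mu\|\le C(r_\lambda+\delta+K^{-1/2}+b).
$$

*In particular, $E\|\hat\mu-\mu\|=O(J^{-2/5})$ if $\lambda\asymp J^{1/5}$, $K\ge J^{4/5}$ and $\delta+b=O(J^{-2/5})$.*

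Suppose that every group has a conditionally unbiased $\hat\beta_j$ with bounded conditional variance. Take $T_j=\hat\beta_j$, $U_j=1$, $a=1/2$ and $K=J$. Then (5) equals $S_\lambda\hat{\boldsymbol\beta}$, and the bound is $Cr_\lambda$, as in HLCZ. With (3), the oracle rate needs such estimates in only a fraction $J^{-1/5}$ of the groups. The other groups may have two observations each.

HLCZ deduce the uniform rate $J^{-3/10}$. With a smaller penalty, our estimator attains the faster rate known for direct observations (see Tuo and Zou, 2024).

**Corollary 1.** *If (B1)–(B3) hold, $|T_j|\le A$ and $\lambda=\log J$, then*

$$
E\|\hat\mu-\mu\|_\infty\le C\{(\log J/J)^{3/8}+\delta+K^{-1/2}+b\}.
$$

We next determine how large the groups must be when the data are binary.

**(B4)** The responses are binary with $P(y_{ij}=1\mid\beta_j)=F(x_i\beta_j)$. The function $F:\mathbb R\to(0,1)$ is real analytic, $F'>0$, and $F',F'',F'''$ are bounded. The covariates satisfy $x_-\le|x_i|\le x_+$ for fixed $x_-,x_+>0$.

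This covers the logit, probit and complementary log-log links. Define the minimax risks

$$
\mathcal R_J=\inf_{\tilde\mu}\sup E\|\tilde\mu-\mu\|,\qquad 
\mathcal R_J^\circ=\inf_{\tilde\mu}\sup E\|\tilde\mu-\mu\|_\circ .
$$

The infima are over all estimators based on the full data. The suprema are over all curves and random effect distributions satisfying (B1).

If $P_2(F)F'=P_1(F)$ for coprime nonzero real polynomials $P_1,P_2$, set

$$
n^*(F)=\max(\deg P_1,\ 1+\deg P_2).
$$

If there are no such polynomials, set $n^*(F)=\infty$.

**Theorem 2.** *Suppose that (B4) holds and all groups have the same fixed size $n$. The constants here may depend on $n$ and on the covariates.*

*(i) Let all $x_i=1$. If $n\ge n^*(F)$, then (B2) can be satisfied with $\delta=0$, and $\mathcal R_J^\circ\asymp J^{-2/5}$. If $n<n^*(F)$, then $\mathcal R_J^\circ\ge cJ^{-1/4}$.*

*(ii) Let $F$ be logistic. If two covariates are equal, then $\mathcal R_J^\circ\asymp J^{-2/5}$. If $x_i/x_k$ is irrational for all $i\ne k$, then $\mathcal R_J^\circ\ge cJ^{-1/4}$.*

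For the logit link, $F'=F(1-F)$, so $n^*=2$. For the complementary log-log link, $F'=-(1-F)\log(1-F)$. For the probit link, $F'/F\sim\{2\log(1/F)\}^{1/2}$ in the lower tail. Neither is rational in $F$, so $n^*=\infty$ for both.

When no fixed size suffices, slowly growing groups do.

**Theorem 3.** *Suppose that (B4) holds and $n=\min_jn_j\ge C_0$. Then (B2) can be satisfied with $|T_j|\le1$ and $\delta=e^{-cn}$, where $a$ and $A$ do not depend on $n$. Hence*

$$
\mathcal R_J^\circ\le C(J^{-2/5}+e^{-cn}).
$$

*For the complementary log-log link with all $x_i=1$ and all $n_j=n\ge1$,*

$$
\mathcal R_J^\circ\ge e^{-Cn}J^{-1/4}.
$$

The approximation in (2) holds on the whole real line, so the theorem needs no tail condition beyond (B1).

The level behaves very differently. Let $n_{(1)}\ge\dots\ge n_{(J)}$ be the ordered group sizes. For the logit, probit and complementary log-log links respectively, let

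$$
\ell(n)=\log(8n),\qquad \ell(n)=\{\log(8n)\}^{1/2},\qquad \ell(n)=\log\log(8n).
$$

**Theorem 4.** *Consider (B4) with one of these three links and all $x_i=1$. Assume $\min_jn_j\ge2$ for the logit link, and $\min_jn_j\ge C_0\log J$ for the other two. Then, with constants independent of the group sizes,*

$$
\mathcal R_J\asymp J^{-2/5}+\min_{1\le K\le J}\left\{\frac1{\sqrt K}+\frac1{\ell(n_{(K)})}\right\}.
$$

*The rate is attained by an estimator of the form (5).*

In these models, the whole curve can therefore be estimated at the oracle rate exactly when at least $cJ^{4/5}$ groups have $\ell(n_j)\ge cJ^{2/5}$, for some $c>0$. In particular, the order $J^{4/5}$ in Theorem 1 cannot be reduced. For equal sizes, the rate is $J^{-2/5}+1/\ell(n)$.

## 4 Application

The very large groups required by Theorem 4 are the price of allowing rare, extreme random effects. Bounded random effects require much less.

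**Corollary 2.** *Suppose that (B1) and (B4) hold and $|\xi_j|\le2\sigma$ almost surely. Suppose also that one of the following holds.*

*(i) The link is logit, $x_1=x_2$, all $n_j\ge2$, and at least $J^{4/5}$ groups have $n_j\ge C_0\log J$.*

*(ii) All groups have $n_j\ge C_0\log J$.*

*Then an estimator of the form (5) satisfies $E\|\hat\mu-\mu\|\le CJ^{-2/5}$.*

In case (i), a total of $(2+o(1))J$ binary responses can give the same rate as observing all $J$ latent parameters.

The concert study of HLCZ uses a hurdle model with $P(y_{ij}=0\mid\beta_j)=\exp\{-\exp(x_i\beta_j)\}$. The indicators of $y_{ij}>0$ follow the complementary log-log model. For covariates as in (B4), Theorem 3 shows that order $\log J$ regions per month suffice to estimate the changes in the trend at the oracle rate. With equal covariates, this order is also necessary for estimators based on the indicators.

The lower bound in Theorem 3 uses $\beta_j\in[0,2]$ and random effect variances bounded away from zero. The inverse Fisher information is then $O(1/n)$, so assumption (A1) of HLCZ, $\max_jV_j/\sigma^2\to0$, holds whenever $n\to\infty$. Yet if $n=o(\log J)$, every estimator has worst-case error at least $J^{-1/4-o(1)}$. A uniform version of their theorem therefore needs control of the first-stage bias as well as its variance.

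## 5 Summary and Discussion

Accurate estimation of every group parameter is not needed for the oracle rate. Two statistics linked by differentiation determine the shape of the trend, and $J^{4/5}$ nearly unbiased estimates determine its level. For binary data with equal covariates and a fixed group size, the shape can be estimated at the oracle rate only when an exact pair of such statistics exists.

The results assume a scalar group parameter, a common random effect distribution, known bounds $L$ and $\sigma$, and deterministic penalties. We have not determined the exact rate below the threshold in Theorem 2, or whether order $\log J$ observations are necessary for the probit link.

## Appendix

### A.1 Proof of Theorem 1 and Corollary 1

Put $h=(\lambda/J)^{1/4}\le1$, so that $r_\lambda=(Jh)^{-1/2}+h^2\ge J^{-2/5}$. Define $\|g\|_h^2=\|g\|^2+h^4\|g''\|^2$. The Sobolev inequalities, rescaled to subintervals of length comparable to $h$, give

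$$
h\|g'\|+h^{1/2}\|g\|_\infty\le C\|g\|_h . \tag{A.1}
$$

The first lemma is the standard reproducing kernel bound, as in Eggermont and LaRiccia (2006) and HLCZ.

**Lemma 1.** *Let $w_j$ be independent with $\operatorname{Var}(w_j)\le C$ and $|Ew_j-g(z_j)|\le\delta$, where $\|g''\|\le C$. If $Jh$ exceeds a sufficiently large constant, then*

$$
E\|S_\lambda\boldsymbol w-g\|_h^2\le C\{(Jh)^{-1}+h^4+\delta^2\}.
$$

*Proof.* Define $[g_1,g_2]=J^{-1}\sum_jd_jg_1(z_j)g_2(z_j)+h^4\int g_1''g_2''$. For $u\in\mathcal W^{(2,2)}$, inequality (A.1) gives

$$
\Big|J^{-1}\sum_ju(z_j)^2-\|u\|^2\Big|\le 2J^{-1}\|u\|\,\|u'\|\le C(Jh)^{-1}\|u\|_h^2 .
$$

Hence $[u,u]\asymp\|u\|_h^2$. By (A.1), evaluation at $z$ has a representer $k_z$ in this inner product, with $[k_z,k_z]\le C/h$.

The normal equations give $S_\lambda\boldsymbol w-g=\Delta_1+\Delta_2$, where

$$
\Delta_1=J^{-1}\sum_jd_j(w_j-Ew_j)k_{z_j}
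$$

and, for all $u$,

$$
[\Delta_2,u]=J^{-1}\sum_jd_j\{Ew_j-g(z_j)\}u(z_j)-h^4\int g''u''.
$$

Independence gives $E[\Delta_1,\Delta_1]\le C/(Jh)$. The Cauchy–Schwarz inequality gives $[\Delta_2,\Delta_2]\le\delta^2+h^4\|g''\|^2$. □

*The two splines.* Let $M(t)=E\phi(t+\xi_1)$, so that $m=M\circ\mu$ and $v=M'\circ\mu$. The first three derivatives of $M$ are bounded by $A$. For $|t|\le L$, Chebyshev's inequality gives $P(|t+\xi_1|\le R)\ge3/4$, and hence $M'(t)\ge a$. Since $\|\mu'\|_\infty\le3L$,

$$
v\ge a,\qquad m'=v\mu',\qquad \|m''\|+\|v'\|+\|v''\|\le C .
$$

Moreover, $ET_j=m(z_j)$ and $|EU_j-v(z_j)|\le\delta$. Both statistics have bounded variances, because $\phi$ is Lipschitz and $\phi'$ is bounded.

Put $\Delta=\hat m-m$ and $h_0=(\lambda_0/J)^{1/4}=\max(J^{-1/5},\delta^{1/2})$. Lemma 1 gives

$$
E\|\Delta\|_h^2\le Cr_\lambda^2,\qquad E\|S_{\lambda_0}\boldsymbol U-v\|_{h_0}^2\le Ch_0^4 .
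$$

Truncation from below at $a$ increases neither the distance to $v$ nor the absolute value of the weak derivative. Thus, by (A.1), the function $q=1/\hat v$ satisfies

$$
0<q\le1/a,\qquad E\|qv-1\|\le C(J^{-2/5}+\delta),\qquad E\|q'\|^2\le C. \tag{A.2}
$$

*The shape.* Substitute $\hat m'=v\mu'+\Delta'$ in (4) and integrate $q\Delta'$ by parts. This yields

$$
\hat\nu(z)=\mu(z)+q(z)\Delta(z)+\gamma+\rho(z), \tag{A.3}
$$

where

$$
\gamma=-\mu(0)-q(0)\Delta(0),\qquad \rho(z)=\int_0^z\{(qv-1)\mu'-q'\Delta\}.
$$

By (A.2) and the Cauchy–Schwarz inequality,

$$
E\|\rho\|_\infty\le 3L\,E\|qv-1\|+(E\|q'\|^2\,E\|\Delta\|^2)^{1/2}\le C(r_\lambda+\delta). \tag{A.4}
$$

Since $\gamma$ does not depend on $z$, the first assertion follows.

*The level.* Let $\epsilon_j=T_j-m(z_j)$, so that $T_j-\hat m(z_j)=\epsilon_j-\Delta(z_j)$. When (A.3) is inserted in (5), both $\gamma$ and the terms $q(z_j)\Delta(z_j)$ cancel. What remains is

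$$
\hat\mu-\mu=q\Delta+\rho+\frac1K\sum_{j\in\mathcal A}\{\hat\beta_j-\mu(z_j)-\rho(z_j)-q(z_j)\epsilon_j\}. \tag{A.5}
$$

By (B3) and independence across groups, the average of $\hat\beta_j-\mu(z_j)$ has expected absolute value at most $b+(A/K)^{1/2}$. The average of $\rho(z_j)$ is bounded by $\|\rho\|_\infty$.

Let $W_1,\dots,W_K$ be the partial sums of $\epsilon_j$, $j\in\mathcal A$, in increasing order of $j$. Summation by parts gives

$$
\Big|\sum_{j\in\mathcal A}q(z_j)\epsilon_j\Big|\le(a^{-1}+\|q'\|)\max_k|W_k| .
$$

Doob's inequality gives $E\max_kW_k^2\le CK$. By (A.2) and the Cauchy–Schwarz inequality, the right side has expectation at most $CK^{1/2}$. Together with (A.4), this proves

$$
E\|\hat\mu-\mu-q\Delta\|_\infty\le C(r_\lambda+\delta+K^{-1/2}+b), \tag{A.6}
$$

and Theorem 1 follows.

*The uniform bound.* Let $\lambda=\log J$, so that $h=(\log J/J)^{1/4}$ and $r_\lambda\le Ch^{3/2}$. By (A.6), it suffices to show that $E\|\Delta\|_\infty\le Ch^{3/2}$.

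Decompose $\Delta=\Delta_1+\Delta_2$ as in Lemma 1. Inequality (A.1) gives $\|\Delta_2\|_\infty\le Ch^{3/2}$. In the sum $\Delta_1(z)=J^{-1}\sum_jd_jk_z(z_j)\epsilon_j$, the squared coefficients add up to at most $[k_z,k_z]/J\le C/(Jh)$. The $\epsilon_j$ are bounded, so Hoeffding's inequality and a union bound give

$$
E\max_j|\Delta_1(z_j)|\le C\{\log J/(Jh)\}^{1/2}=Ch^{3/2}.
$$

Passing from the design points to $[0,1]$ adds at most $J^{-1/2}E\|\Delta_1'\|\le CJ^{-1}h^{-3/2}\le Ch^{3/2}$. □

### A.2 Two lower bounds

We use Le Cam's two-point inequality: if two models have total variation distance at most $1/2$ and their targets are at distance $d$ in a seminorm, then every estimator has expected error at least $d/4$ under one of them.

We also use Assouad's lemma: if models indexed by $\{0,1\}^H$ have total variation distance at most $1/2$ between neighbors, then every estimator of the index has worst-case expected Hamming error at least $H/4$. For both, see Tsybakov (2009, Chapter 2).

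First, for all group sizes, the classical bound

$$
\mathcal R_J\ge\mathcal R_J^\circ\ge cJ^{-2/5} \tag{A.7}
$$

holds. To see this, take $\xi_j\sim N(0,\sigma^2)$ and $H=\lceil J^{1/5}\rceil$. Let $\psi\ne0$ be smooth, supported in $(0,1)$, with integral zero. For $w\in\{0,1\}^H$, set

$$
\mu_w(z)=c_0H^{-2}\sum_{k=0}^{H-1}w_k\psi(Hz-k).
$$

For small $c_0$, these functions satisfy (B1). Neighboring models have Kullback–Leibler divergence at most $Cc_0^2$, even when the $\beta_j$ are observed. Also, $\|\mu_w-\mu_{w'}\|_\circ$ is at least $cH^{-3}$ times the Hamming distance between $w$ and $w'$. Pinsker's inequality and Assouad's lemma give (A.7).

For the second bound, suppose that (B4) holds and all $n_j=n$. Let $\pi_y(\beta)$ be the conditional probability of the outcome $y\in\{0,1\}^n$. Let $\mathcal V$ be the linear span of the functions $\pi_y$, which contains the constants. Put $\eta=\min(1,L/2,\sigma)$.

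**Lemma 2.** *Suppose that $\tau\in(0,1]$ and that probability measures $H_0,H_1$ on $[0,\eta]$ satisfy*

$$
\int g\,dH_1=\int g\,dH_0,\qquad \int g'\,dH_1=(1+\tau)\int g'\,dH_0\qquad\text{for all }g\in\mathcal V. \tag{A.8}
$$

*Then $\mathcal R_J^\circ\ge\tau e^{-Cn}J^{-1/4}$. Such $\tau,H_0,H_1$ exist if no nonconstant $g\in\mathcal V$ has $g'\in\mathcal V$.*

*Proof.* For $0<s\le\eta/2$, compare the models

$$
\beta_j=(1+\tau)sz_j+\zeta_j,\quad\zeta_j\sim H_0,\qquad\text{and}\qquad\beta_j=sz_j+\zeta_j,\quad\zeta_j\sim H_1,
$$

with independent $\zeta_j$. After the mean of $\zeta_j$ is absorbed into $\mu$, both satisfy (B1). Their curves are at distance $\tau s/\sqrt{12}$ in $\|\cdot\|_\circ$.

By (A.8), the function

$$
t\mapsto\int\pi_y(t+\zeta)\,dH_1(\zeta)-\int\pi_y((1+\tau)t+\zeta)\,dH_0(\zeta)
$$

and its first derivative vanish at zero. On $[0,2]$ we have $|\pi_y''|\le Cn^2$ and $\pi_y\ge e^{-Cn}$. Thus the outcome probabilities in each group differ by at most $Cn^2s^2$, and the chi-squared divergence for one group is at most $e^{C'n}s^4$ for some constant $C'$.

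Take $s=(\eta/2)e^{-C'n/4}J^{-1/4}$. The total Kullback–Leibler divergence is then at most $1/16$. The inequalities of Pinsker and Le Cam prove the bound.

For the last assertion, let $1,g_1,\dots,g_k$ be a basis of $\mathcal V$. The hypothesis makes $1,g_1,\dots,g_k,g_1',\dots,g_k'$ linearly independent. By analyticity they remain so on $[0,\eta]$. Hence their evaluation matrix is invertible at some $2k+1$ points of that interval.

Let $H_0$ be uniform on these points. There is a signed measure $w$ on the same points with

$$
\int g\,dw=0,\qquad\int g'\,dw=\int g'\,dH_0\qquad\text{for all }g\in\mathcal V. \tag{A.9}
$$

For small $\tau>0$, the measure $H_1=H_0+\tau w$ is a probability measure and satisfies (A.8). □

### A.3 Proof of Theorem 2

(i) Suppose that $n\ge n^*(F)$. The function $P_2(F)$ never vanishes, since otherwise $P_1$ and $P_2$ would have a common root. Changing both signs if necessary, assume it is positive.

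Let $P$ be a polynomial with $P'=P_2$, and set $\phi=P(F)$. Then $\phi'=P_2(F)F'=P_1(F)$ is positive. Both $P$ and $P_1$ have degree at most $n$. Replacing each power $F^k$ by $y_{1j}\cdots y_{kj}$ gives bounded statistics $T_j,U_j$ that satisfy (B2) with $\delta=0$. Theorem 1 and (A.7) give the rate.

For the converse, note that $\mathcal V=\{P(F):\deg P\le n\}$. Suppose that a nonconstant $P(F)\in\mathcal V$ has derivative $Q(F)\in\mathcal V$. Then $P'(F)F'=Q(F)$, with $P'$ and $Q$ nonzero. Cancelling common factors gives

$$
n^*(F)\le\max(\deg Q,\,1+\deg P')\le n .
$$

Hence Lemma 2 applies whenever $n<n^*(F)$.

(ii) The first assertion follows from (3), Theorem 1 and (A.7).

For the second, regard $\beta$ as complex. The function $F(x_i\beta)$ has simple poles at the odd multiples of $\pi\sqrt{-1}/x_i$. These sets of poles are disjoint for different $i$, because the covariate ratios are irrational. Each $g\in\mathcal V$ is a polynomial of degree at most one in each $F(x_i\beta)$, so it has at most simple poles. If $g'\in\mathcal V$, then $g$ has no poles, since a pole of $g$ would be a double pole of $g'$.

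Outside discs of a fixed small radius around the poles, every $F(x_i\beta)$ is bounded, and so is $g$. For a small enough radius, each connected component of the union of these discs contains at most $n$ discs. Indeed, $n+1$ connected discs would include two with the same index $i$, whose centers are at least $2\pi/x_+$ apart.

The maximum principle now shows that $g$ is bounded on $\mathbb C$. By Liouville's theorem it is constant, and Lemma 2 applies. □

### A.4 Proof of Theorem 3 and Corollary 2

Fix a group, omit its index and condition on $\beta$. Put $Y_i=y_i$ if $x_i>0$ and $Y_i=1-y_i$ otherwise. Each $p_i(\beta)=EY_i$ is increasing, and its first three derivatives are bounded uniformly in $i$. Write $\bar Y_I$ and $\bar p_I$ for averages over an index set $I$, and put $R_1=R+3$.

By (B4), there are $\varrho\in(0,1/2]$ and $c_1,C_1>0$ such that every $p_i$ is holomorphic near the convex set

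$$
\Omega=\{w\in\mathbb C:\operatorname{dist}(w,[-R_1,R_1])\le\varrho\},
$$

with $\operatorname{Re}p_i'\ge c_1$ and $|p_i'|\le C_1$ on $\Omega$. Consequently,

$$
c_1|w-t|\le|\bar p_I(w)-\bar p_I(t)|\le C_1|w-t|,\qquad w,t\in\Omega. \tag{A.10}
$$

Set

$$
\Gamma=\max\{2,\,2/(c_1\varrho)\},\qquad \kappa=\min\{\varrho,\,1/(4\Gamma C_1)\},\qquad\theta=c_1^2\kappa^2/2,
$$

and fix an integer $B\ge\max(16\Gamma^2,\theta^{-1}\log\Gamma)$.

Take disjoint sets $I_1,I_2,I_3\subset\{1,\dots,n\}$ of size $N=\lfloor n/3\rfloor$, the same in every group. By Hoeffding's inequality, the events $\mathcal E_s=\{|\bar Y_{I_s}-\bar p_{I_s}(\beta)|\le c_1\kappa\}$ satisfy

$$
P(\mathcal E_s^c)\le2e^{-4\theta N}. \tag{A.11}
$$

*Step 1: estimation on a compact interval.* Let $g$ be holomorphic near $\Omega$, real on the real axis and bounded by one on $\Omega$. We construct a statistic $\hat g$ from $I_2\cup I_3$ such that $|\hat g|\le e^{\theta N}$ always, and

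$$
|E\hat g-g(\beta)|\le Ce^{-cN},\qquad E\hat g^2\le6\qquad\text{for }|\beta|\le R_1. \tag{A.12}
$$

The construction adapts the sample-split Taylor estimators of Koltchinskii and Li (2023) to unequal means and growing order.

Let $t$ minimize $|\bar p_{I_2}(t)-\bar Y_{I_2}|$ over $[-R_1,R_1]$. If $|\beta|\le R_1$, then $|t-\beta|\le\kappa$ on $\mathcal E_2$. Choose $k=\lfloor N/B\rfloor$ disjoint blocks $B_1,\dots,B_k\subset I_3$ of size $B$, and define

$$
g_0=g,\qquad g_l(w)=\frac{g_{l-1}(w)-g_{l-1}(t)}{\bar p_{B_l}(w)-\bar p_{B_l}(t)} .
$$

By (A.10), the only singularity is a removable one at $t$, and the denominator has modulus at least $c_1\varrho$ on $\partial\Omega$. The maximum principle gives $|g_l|\le\Gamma^l$ on $\Omega$. Put

$$
\hat g=\sum_{l=0}^{k-1}g_l(t)\prod_{s=1}^l\{\bar Y_{B_s}-\bar p_{B_s}(t)\}.
$$

Then $|\hat g|\le\Gamma^k\le e^{\theta N}$. Independence of the blocks and the recursion give

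$$
g(\beta)-E(\hat g\mid Y_i,\ i\in I_2)=g_k(\beta)\prod_{s=1}^k\{\bar p_{B_s}(\beta)-\bar p_{B_s}(t)\}.
$$

On $\mathcal E_2$, this is at most $4^{-k}$ in absolute value. On the same event, each factor $\bar Y_{B_s}-\bar p_{B_s}(t)$ has conditional $L_2$ norm at most $C_1\kappa+B^{-1/2}\le1/(2\Gamma)$. Hence $\hat g$ has conditional $L_2$ norm at most 2.

By (A.11), the event $\mathcal E_2^c$ contributes at most $4e^{-3\theta N}$ to the bias and $2e^{-2\theta N}$ to the second moment. This proves (A.12).

*Step 2: a pair valid on the whole line.* Write $\bar Y=\bar Y_{I_1}$ and $\bar p=\bar p_{I_1}$. Choose $\chi\in C^3(\mathbb R)$ with $\chi(0)=0$ and $0\le\chi'\le1$, such that

$$
\chi'=1\ \text{ on }[\bar p(-R-1),\bar p(R+1)],\qquad \chi'=0\ \text{ outside }[\bar p(-R-2),\bar p(R+2)].
$$

The two transition intervals have length at least $c_1$, so we can arrange that $|\chi''|,|\chi'''|\le C$.

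Define $T=\chi(\bar Y)\in[0,1]$ and $\phi(\beta)=ET$. As a function of $(p_i)_{i\in I_1}$, this expectation is affine in each coordinate. Its partial derivative in $l\le3$ distinct coordinates is an expected $l$th difference of $\chi$ with step $1/N$, and so is bounded by $CN^{-l}$. By the chain rule, the first three derivatives of $\phi$ are bounded uniformly in $N$. Moreover,

$$
\phi'(\beta)=\sum_{i\in I_1}p_i'(\beta)\,EG_i,\qquad 
G_i=\chi\Big(\bar Y+\frac{1-Y_i}N\Big)-\chi\Big(\bar Y-\frac{Y_i}N\Big)\in[0,1/N].
$$

Let $\hat g_i$ be the statistic of Step 1 for the function $p_i'/C_1$, and put

$$
U=C_1\sum_{i\in I_1}G_i\hat g_i .
$$

For $|\beta|\le R_1$, independence of $G_i$ and $\hat g_i$ and (A.12) give $|EU-\phi'(\beta)|\le Ce^{-cN}$ and $EU^2\le C$.

Now let $N\ge2/c_1$. On $\mathcal E_1$, both arguments of $\chi$ in $G_i$ lie within $c_1$ of $\bar p(\beta)$. If $|\beta|>R_1$, all $G_i$ therefore vanish on $\mathcal E_1$. Since $|U|\le C_1e^{\theta N}$, inequality (A.11) gives $|EU|+\phi'(\beta)\le Ce^{-3\theta N}$ and $EU^2\le C$.

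If $|\beta|\le R$, all $G_i$ equal $1/N$ on $\mathcal E_1$. Hence $\phi'(\beta)\ge c_1P(\mathcal E_1)\ge c_1/2$ for large $N$.

Thus (B2) holds with $\delta=e^{-cn}$ for $n\ge C_0$, and Theorem 1 gives the upper bound.

*Step 3: the lower bound.* For the complementary log-log link, $\mathcal V$ is spanned by $\exp(-ke^\beta)$, $k=0,\dots,n$. Put $\alpha=\eta/(2n+1)$ and $u_l=1+l\alpha$ for $l=0,\dots,2n+1$. Let $H_0$ be uniform on the points $\log u_l\in[0,\eta]$.

For a signed measure with masses $w_l$ at these points, write $W(x)=\sum_lw_lx^l$, and put $s_k=e^{-k\alpha}$. Then (A.9) holds if

$$
W(s_k)=0,\qquad \alpha s_kW'(s_k)=\frac1{2n+2}\sum_lu_ls_k^l,\qquad k=0,\dots,n.
$$

The prescribed derivatives are at most $2e/\alpha$ in absolute value. If $\Lambda_k$ are the Lagrange polynomials for $s_0,\dots,s_n$, the solution is

$$
W(x)=\sum_{k=0}^nW'(s_k)(x-s_k)\Lambda_k(x)^2 .
$$

Since $|s_k-s_{k'}|\ge\alpha|k-k'|/e$, the absolute values of the coefficients of $\Lambda_k$ sum to at most

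$$
\frac{(2e/\alpha)^n}{k!\,(n-k)!}\le\frac{(4e/\alpha)^n}{n!}\le(12e^2/\eta)^n .
$$

Hence $\max_l|w_l|\le e^{Cn}$. We can therefore choose $\tau\in[e^{-C'n},1]$ with $\tau|w_l|\le1/(2n+2)$ for all $l$. Then $H_1=H_0+\tau w$ is a probability measure, and Lemma 2 proves the lower bound. Since $H_1\le2H_0$, both variances are bounded away from zero for large $n$, as used in Section 4.

*Corollary 2.* Here $|\beta_j|\le R$. Apply Step 1 to $g(w)=w/(R_1+1)$ and set $\hat\beta_j=(R_1+1)\hat g$. If $C_0$ is large enough, the groups with $n_j\ge C_0\log J$ satisfy (B3) with $b\le CJ^{-2/5}$. Assumption (B2) follows from (3) in case (i), and from Theorem 3 with $\delta\le J^{-2/5}$ in case (ii). Theorem 1 completes the proof. □

### A.5 Proof of Theorem 4

Write $\varepsilon=\min_K\{K^{-1/2}+1/\ell(n_{(K)})\}$, and note that $\varepsilon<3$.

*Upper bound.* Take $\lambda=J^{1/5}$. By (3) or Theorem 3, assumption (B2) holds with $\delta\le J^{-2/5}$.

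Put $D_j=\ell(n_j)/4$. On $[-D_j,D_j]$, the derivative $F'$ is bounded below, for the three links respectively, by

$$
e^{-D_j}/4,\qquad (2\pi)^{-1/2}e^{-D_j^2/2},\qquad \exp(-D_j-e^{D_j}).
$$

Each of these is at least $cn_j^{-1/4}$.

Truncate the mean response of group $j$ to $[F(-D_j),F(D_j)]$ and apply $F^{-1}$ to obtain $\hat\beta_j$. Let $\beta_j^\dagger$ be $\beta_j$ truncated to $[-D_j,D_j]$. Then

$$
E(\hat\beta_j-\beta_j^\dagger)^2\le Cn_j^{-1/2},\qquad E|\beta_j-\beta_j^\dagger|\le E\beta_j^2/D_j\le C/\ell(n_j).
$$

It follows that $E\hat\beta_j^2\le C$ and $|E\hat\beta_j-\mu(z_j)|\le C/\ell(n_j)$. The $K$ largest groups therefore satisfy (B3) with $b=C/\ell(n_{(K)})$. Apply Theorem 1 with the minimizing $K$.

*Lower bound.* By (A.7), it remains to show that $\mathcal R_J\ge c\varepsilon$. We use the duality between polynomial approximation and moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

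Let $K=\lceil4/\varepsilon^2\rceil$. If $K\le J$, put $N=n_{(K)}$; the definition of $\varepsilon$ then gives $\ell(N)\le2/\varepsilon$. If $K>J$, put $N=1$. In both cases $\ell(N)\le7/\varepsilon$, and at most $4/\varepsilon^2$ groups have more than $N$ observations.

Set $D=30/\varepsilon>10$. For each of the three links, $1-F(t)<(8N)^{-2}$ whenever $t>2\ell(N)$. Thus

$$
1-F(D/2)<(8N)^{-2},\qquad F(D)-F(0)\ge1/4 .
$$

Suppose that a polynomial $P$ of degree at most $N$ satisfied $|P(F(t))-t|\le D/8$ on $[0,D]$. Then $|P|\le2D$ on $[F(0),F(D)]$. Markov's polynomial inequality states that $\max_I|P'|\le2N^2\max_I|P|/|I|$ on an interval $I$. It would give $|P'|\le16N^2D$ there, and so

$$
D/4\le P(F(D))-P(F(D/2))\le16N^2D\{1-F(D/2)\}<D/4,
$$

a contradiction.

Hence, in $C[0,D]$, the identity function is at distance at least $D/8$ from the span of $1,F,\dots,F^N$. The Hahn–Banach and Riesz theorems give a signed measure of total variation one that annihilates this span and integrates the identity to at least $D/8$. Its negative and positive parts each have mass $1/2$. Doubling them gives probability measures $Q_0,Q_1$ on $[0,D]$ with

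$$
\int F^k\,dQ_0=\int F^k\,dQ_1\quad(0\le k\le N),\qquad \int t\,dQ_1-\int t\,dQ_0\ge D/4 .
$$

Let $\omega=c_0\varepsilon^2$. Under model $s\in\{0,1\}$, let the $\beta_j$ be i.i.d., equal to zero with probability $1-\omega$ and drawn from $Q_s$ otherwise. The curve is the constant $\omega\int t\,dQ_s\le90c_0$, and the random effect variance is at most $\omega D^2=900c_0$. Both models satisfy (B1) for small $c_0$.

A group with $n_j\le N$ has the same distribution under both models, because its conditional outcome probabilities are polynomials in $F$ of degree at most $N$. Every other group contributes at most $\omega$ to the total variation distance. That distance is therefore at most $4c_0$, which is at most $1/2$ for small $c_0$.

The two curves differ by at least $\omega D/4=7.5\,c_0\varepsilon$. Le Cam's inequality completes the proof. □

## References

Beyhum, J., G. Dhaene, C. Pakel, and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

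Bonhomme, S. (2012). Functional differencing. *Econometrica 80*, 1337–1385.

Butler, S. M. and T. A. Louis (1997). Consistency of maximum likelihood estimators in general random effects models for binary data. *The Annals of Statistics 25*, 351–377.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. *Econometrica 78*, 159–168.

Dhaene, G. and M. Weidner (2023). Approximate functional differencing. arXiv:2301.13736.

Eggermont, P. P. B. and V. N. LaRiccia (2006). Uniform error bounds for smoothing splines. In *High Dimensional Probability*, pp. 220–237. Institute of Mathematical Statistics.

Hwang, Y., E. R. Lee, D. Cho, and Q. Zhang. A simple spline-based multilevel modeling approach for complex data. Manuscript.

Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Lee, J. and E. H. Kennedy (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

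Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*, 221–253.

Lewbel, A. and O. Linton (2002). Nonparametric censored and truncated regression. *Econometrica 70*, 765–779.

Neuhaus, J. M., J. D. Kalbfleisch, and W. W. Hauck (1991). A comparison of cluster-specific and population-averaged approaches for analyzing correlated binary data. *International Statistical Review 59*, 25–35.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics 10*, 1040–1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Tuo, R. and L. Zou (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.
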